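# The Minimum Number of Leaders for Resilient Strong Structural Controllability in Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a constant factor for each fixed $\ell$, how many leaders an undirected network of $n$ agents needs to stay strong structurally controllable despite $\ell$ misbehaving nodes or edges, when its topology can be chosen freely. Two leaders suffice against one failure. We show that the optimum is $\Theta(\log n)$ against two or three failures, and $\Theta(\log^2 n/\log\log n)$ against any fixed number $\ell\ge4$ of failures. For $4\le\ell\le\log n/\log\log n$, our bounds differ by a factor $O(\log^2\ell)$. The lower bounds hold for every network. They persist when some nodes are trusted never to leak, with $n$ replaced by the number of untrusted nodes. We also show that hubs are unavoidable. Against two failures, bounded-degree networks need $2^{\Omega(\sqrt{\log n})}$ leaders, and polylogarithmically many leaders suffice only if some node has degree $n^{\Omega(1)}$.

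## I. Introduction

A network is strong structurally controllable (SSC) if its leaders control it for every admissible choice of edge weights. This happens exactly when the leaders form a zero forcing set of the underlying graph [2]. Abbas [1] studied leader sets that keep this property despite $\ell$ leak nodes, $\ell$ non-forcing edges, or $\ell$ removed edges. He showed that all three requirements describe the $\ell$-leaky forcing sets of Dillman and Kenter [3]. He also observed that resilience takes many extra leaders, and asked how trusted nodes and edges would change this cost.

In this paper, we ask how much of the cost is unavoidable. A path of any length is SSC with one leader, and it tolerates one failure with two leaders. Against two failures, all of its nodes must be leaders [3]. One might hope that a better topology keeps the number of leaders bounded for every fixed $\ell$. We show that no topology does, and we find the optimal growth rate. Our contributions are as follows:

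- We prove that the least number of leaders over all $n$-node networks is $\Theta(\log n)$ for $\ell\in\{2,3\}$ and $\Theta(\log^2n/\log\log n)$ for every fixed $\ell\ge4$ (Section III).
- We prove the lower bounds for arbitrary sets of trusted nodes. For fixed $\ell\ge2$, trust can lower the order of the optimum only if all but $n^{o(1)}$ nodes are trusted (Section IV).
- We establish a trade-off between the number of leaders and the maximum degree, which applies as soon as $\ell\ge2$ (Section IV).
- We construct networks that attain the optimal orders. They consist of a path of followers and a few leaders of high degree (Section V).

The closest earlier work is by Alameda, Kritschgau, Warnberg and Young [4]. They proved that one leak at most doubles the number of leaders, and that $\ell+2$ leaders are necessary when $2\le\ell\le n-3$. To our knowledge, this was the best lower bound valid for all graphs, and it does not grow with $n$. Their results on triangular grids give networks of maximum degree six with $O(\sqrt n)$ leaders for $\ell\le5$. The equivalence of node and edge leaks also appears in [5]. More recent work treats particular graph families, node and edge deletion, and the extremal graphs for $\ell=1$ [6].

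We use several known ideas. These are forts [3], switching between forcing processes [4], reversal of forcing chains [7], the boundary argument that relates zero forcing to pathwidth [8], and the Hamming bound [9]. The constructions combine conflict-free coloring of intervals [10], random selective families [12], and isolation by random weights [13]. A related coloring problem for unions of two intervals is studied in [11].

Section II gives the background and Section III states the results. Sections IV and V prove the lower and upper bounds, respectively, and Section VI concludes.

## II. Preliminaries

Networks are simple undirected graphs $G=(V,E)$ with $|V|=n$. We write $[n]=\{1,\dots,n\}$, and $\log$ has base two.

### A. System Model and Zero Forcing

Let $S\subseteq V$ be the set of *leaders*. The other nodes are *followers*. We consider the system $\dot x=Mx+Bu$, where the columns of $B$ are the unit vectors indexed by $S$. The matrix $M$ is real and symmetric, its diagonal is arbitrary, and its off-diagonal entries are nonzero exactly on $E$. The network is *SSC* if $(M,B)$ is controllable for every such $M$.

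Color the leaders black and the followers white. A black node $u$ whose only white neighbor is $v$ may *force* $v$ to become black, written $u\to v$. If repeated forcing colors all of $V$, then $S$ is a *zero forcing set* (ZFS). A *leak* is a node that never forces.

**Definition 1.** Let $U\subseteq V$ be the set of *untrusted* nodes. The set $S$ is an *$(\ell,U)$-leaky forcing set*, or $(\ell,U)$-LFS, if it colors $V$ for every choice of at most $\ell$ leaks in $U$. When $U=V$, we call it an *$\ell$-LFS*. The least size of an $\ell$-LFS is $z_\ell(G)$.

**Theorem 2.1** ([2], [1]). *The network is SSC if and only if $S$ is a ZFS. Moreover, $S$ is an $\ell$-LFS if and only if it is a ZFS of every graph obtained from $G$ by removing at most $\ell$ edges.*

Thus, $z_\ell(G)$ is the least number of leaders that keeps the network SSC under any $\ell$ link failures.

### B. Obstructions to Leaky Forcing

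For $X\subseteq V$, the *boundary* $\partial X$ consists of the nodes outside $X$ that have a neighbor in $X$. Those with exactly one such neighbor form $\partial_1X$. The next lemma is the fort criterion of [3], with trusted nodes added.

**Lemma 2.2.** *The set $S$ is an $(\ell,U)$-LFS if and only if no nonempty set $F$ of followers satisfies both $\partial_1F\subseteq U$ and $|\partial_1F|\le\ell$.*

*Proof.* The first force into a set $F$ of followers must come from $\partial_1F$. Hence leaks on $\partial_1F$ keep $F$ white. Conversely, if the process stalls with white set $F$, then every node of $\partial_1F$ is a leak. ∎

In particular, if $S$ is an $(\ell,U)$-LFS, then forcing can continue from *any* nonempty white set of followers, despite $\ell$ leaks in $U$.

## III. Leader Requirements for Resilient SSC

We study the number of leaders needed by the best topology,
$$\zeta_\ell(n)=\min\{z_\ell(G): G\text{ has }n\text{ nodes}\}.$$
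For $n\ge2$, paths attain $\zeta_0(n)=1$ and $\zeta_1(n)=2$. Below, $c$, $C$ and $n_0$ are positive absolute constants. Our main result is the following.

**Theorem 3.1.** *Let $n\ge n_0$.*

1. *If $\ell\in\{2,3\}$, then $\log(n+1)\le\zeta_\ell(n)\le2(\ell-1)(\log n+1)+2$.*
2. *If $4\le\ell\le\log n/\log\log n$, then*
$$c\,\ell\,\frac{\log^2n}{\log\log n}\le\zeta_\ell(n)\le C\,\ell\log^2\ell\;\frac{\log^2n}{\log\log n}.$$
3. *If $2\le\ell\le n$, then $c\,\ell\log(n/\ell)\le\zeta_\ell(n)\le C\ell\log^2n$.*

*The upper bounds are attained by connected networks.*

The lower bounds are the case $U=V$ of the next theorem.

**Theorem 3.2.** *Let $S$ be an $(\ell,U)$-LFS of any network, with $k=|S|$ and $m=|U|$. Then*
$$2^k\ge\sum_{i\le\ell/2}\binom mi.\tag{1}$$
*If $m\ge n_0$ and $4\le\ell\le\log m/\log\log m$, then also*
$$k\ge c\,\ell\,\frac{\log^2m}{\log\log m}.\tag{2}$$

For fixed $\ell\ge2$, Theorem 3.2 has the right order for every $n\ge m$. Indeed, take an optimal network on $m$ untrusted nodes, and add a separate path of trusted nodes with one leader.

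Our last result shows what is lost when degrees are small.

**Theorem 3.3.** *Let $S$ be a $(2,U)$-LFS of a network with degrees at most $\Delta$, where $\Delta\ge2$, $k=|S|$ and $m=|U|\ge n_0$. For every $\lambda\ge2$,*
$$\log m\le C\Big(1+\frac{\log k}{\log\lambda}\Big)\big(\log\Delta+\lambda\log k\big).\tag{3}$$
*In particular:*

1. *If $\Delta\le2^{\sqrt{\log m}}$, then $k\ge2^{c\sqrt{\log m}}$.*
2. *If $k\le\log^\gamma m$ for a fixed $\gamma\ge1$, and $m$ is large in terms of $\gamma$, then $\Delta\ge m^{c/\gamma}$.*

## IV. Lower Bounds for Arbitrary Networks

We begin with the coding bound.

*Proof of (1).* Identify sets with vectors over $\mathbb F_2$. For $F\subseteq V\setminus S$, let $\Theta(F)$ be the set of nodes with an odd number of neighbors in $F$. The map $\Theta$ is linear, and $\partial_1F\subseteq\Theta(F)$.

By Lemma 2.2, if $F\ne\emptyset$, then $\Theta(F)$ is not a subset of $U$ of size at most $\ell$. Hence $\Theta$ is injective, and its image has $2^k$ cosets in $\mathbb F_2^V$. Distinct subsets of $U$ of size at most $\ell/2$ lie in distinct cosets. ∎

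To prove (2) and (3), we need several lemmas. We first show that a network with few leaders contains large regions that are colored by very few forcing chains. We then show that such regions behave like paths, which are expensive to protect.

For the rest of this section, $t\ge1$ is an integer, $S$ is a $(4t-2,U)$-LFS, and $K=5k$. We assume $K\ge\max\{10,4t\}$. The *weight* of a set $X$ is $\|X\|=|X\cap U|$.

### A. Runs and Strips

Let $X$ be a set of followers. A *run from $X$* is a sequence of forces that can be performed in order when exactly the nodes of $X$ are white. In a force $u\to v$, we call $u$ the *forcer* and $v$ the *target*. The weight of a run is the weight of its set of targets.

The forces of a run form disjoint chains. Each chain starts at a *source*, which lies in $\partial X$, and ends at a *terminal*. The remaining nodes of the chains form the *interior* of the run. We write $\operatorname{in}(v)$ for the step at which $v$ is forced, and $\operatorname{out}(u)$ for the step at which $u$ forces. The following facts are immediate from the forcing rule.

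- **(R1)** A force $u\to v$ removes $u$ from the boundary of the white set, and adds at most $v$. So the boundary never grows in size. It shrinks if a second black node also has $v$ as its only white neighbor.
- **(R2)** If a forcer $u$ is adjacent to $z\in X$, then $z$ is a target and $\operatorname{in}(z)\le\operatorname{out}(u)$.
- **(R3)** A run from $X$ is also a run from any subset of $X$ that contains its targets. Every subsequence of a run is a run from its own target set.

**Definition 2.** For real $w\ge0$, a *$w$-strip* is the interior of a run with at most $w$ chains. It may be empty. A *$(t,w)$-bundle* $\mathcal Y$ consists of $t$ disjoint $w$-strips $Y_1,\dots,Y_t$ with no edges between different strips. We write $Y=\bigcup_iY_i$ and
$$s(\mathcal Y)=\log\big(1+\min_i\|Y_i\|\big).$$

**Lemma 4.1.** *Let $Y$ be a $w$-strip with $3w\le K$, and let $T$ be a positive integer with $\|Y\|\ge TK$. Then $Y$ contains $T$ disjoint connected $w$-strips $P$, called pieces, each with*
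$$\|P\|\ge\|Y\|/(TK)\quad\text{and}\quad|\partial P\cap Y|\le2w.$$

*Proof.* Cut the run into $T$ consecutive segments, each forcing at least $\lfloor\|Y\|/T\rfloor$ nodes of $Y\cap U$. A segment has at most $w$ chains. Its interior $Y'\subseteq Y$ therefore has weight at least $\|Y\|/T-1-w$, and has at most $w$ components. The heaviest component $P$ satisfies
$$\|P\|\ge\frac{\|Y\|/T-1-K/3}{K/3}\ge\frac{\|Y\|}{TK}.$$
The chains of the segment that meet $P$ form a run with interior $P$, so $P$ is a $w$-strip.

Let $z\in Y\setminus P$ be adjacent to $y\in P$. Then $z\notin Y'$. By (R2), $\operatorname{in}(z)\le\operatorname{out}(y)$ and $\operatorname{in}(y)\le\operatorname{out}(z)$. So the time interval $[\operatorname{in}(z),\operatorname{out}(z)]$ meets the segment without lying inside it, and it crosses one of the segment's two ends. Each chain has at most one such node for each end. ∎

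### B. Finding Narrow Strips

The next lemma contains the main idea. A leak can stall one group of chains, and resilience then requires another group to proceed independently. Repeating this produces many independent groups, some of which must be small.

**Lemma 4.2.** *Let $X$ be a set of followers with $|\partial X|\le K$ and $\|X\|\ge K^4D$, where $D$ is a positive integer. Let $H\subseteq\partial X$ be such that each node of $H$ still has a white neighbor after every run from $X$ of weight at most $K^4D$. Put $\mu=|\partial X\setminus H|$. Then there is a $(t,\mu/(3t))$-bundle with all $\|Y_i\|\ge D$ and $|\partial Y|\le|\partial X|+\mu/3$.*

*Proof.* Put $r=4t-1\le K$ and $L=K(D+2)$. Starting from $X$, perform a run of weight at most $rL$ that shrinks the boundary, for as long as one exists. This happens at most $K$ times. We reach a white set $X_0$ from which no run of weight at most $rL$ shrinks the boundary. All runs used below extend to runs from $X$ of weight at most $(K+1)rL\le K^4D$.

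*Step 1: stalling $r$ runs.* For $i=1,\dots,r$, suppose that $X_{i-1}$ and $q_1,\dots,q_{i-1}\in U$ have been defined. Treat these nodes as leaks. Since $i-1\le4t-2$ and $\|X_{i-1}\|\ge L$, Lemma 2.2 gives a run $\rho_i$ from $X_{i-1}$ of weight exactly $L$ in which they do not force. It has at most $K$ chains, so one chain has at least $D+2$ untrusted targets. Let $q_i$ be the first of these targets.

Return to $X_{i-1}$. Perform available forces of $\rho_i$, other than the force by $q_i$, until none is available. Call this run $\sigma_i$, and let $X_i$ be the resulting white set.

The remaining forces of $\rho_i$, in their original order, form a run $\tau_i$ from $X_i$. It contains the force by $q_i$ and all later forces on that chain, so its interior has weight at least $D$. Let $W_i$ be its set of targets and $A_i$ its set of sources. By (R2) and the maximality of $\sigma_i$:

- **(a)** Every neighbor in $X_i$ of a forcer of $\tau_i$ lies in $W_i$.
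- **(b)** Every node of $A_i\setminus\{q_i\}$ has at least two neighbors in $W_i$.

*Step 2: the stalled runs do not interfere.* We claim that, for $i<j$, the run $\sigma_{i+1}\cdots\sigma_j\tau_j$ has no target in $W_i$.

Otherwise, let $x\to y$ be its first force with $y\in W_i$. Just before this force, the white set lies between $W_i$ and $X_i$. The node $x$ is black, differs from $q_i$, and has exactly one neighbor in $W_i$. By (b), it is not a forcer of $\tau_i$.

At this moment, perform $\tau_i$ instead, as (R3) allows. When $y$ is forced, $x$ is a second black node whose only white neighbor is $y$. By (R1), the boundary shrinks. The whole run from $X_0$ has weight at most $jL\le rL$, which contradicts the choice of $X_0$.

*Step 3: counting sources.* By Step 2, $W_1,\dots,W_r$ are disjoint subsets of $X_r$. By (a), a forcer of $\tau_i$ has no neighbor in $W_j$ for $j\ne i$. Hence $A_1,\dots,A_r$ are disjoint subsets of $\partial X_r$, and no edge joins the interiors of two different runs $\tau_i$.

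The set $H$ also lies in $\partial X_r$. It is disjoint from each $A_i$, because the nodes of $A_i$ have no white neighbor after $\sigma_1\cdots\sigma_i\tau_i$. Therefore,
$$\sum_i|A_i|\le|\partial X_r|-|H|\le\mu.$$
Since $r-t+1=3t$, each of the $t$ smallest sets $A_i$ has at most $\mu/(3t)$ nodes. The interiors of the corresponding runs form the bundle. By (a), every node of $\partial Y$ lies in $\partial X_r$ or is a terminal of one of these $t$ runs. This gives the bound on $|\partial Y|$. ∎

Apply Lemma 4.2 with $X=V\setminus S$, $H=\emptyset$ and $D=\lfloor\|X\|/K^4\rfloor$, taking empty strips if $D=0$. Since $m\le K(\|X\|+1)$, we obtain a $(t,w)$-bundle with
$$w=\frac k{3t},\qquad|\partial Y|+3tw\le K,\qquad s(\mathcal Y)\ge\log m-5\log K.\tag{4}$$
We now make its strips narrower.

**Lemma 4.3.** *Let $\mathcal Y$ be a $(t,w)$-bundle with $|\partial Y|+3tw\le b\le K$, and let $w_0>0$. Then there is a $(t,w_0)$-bundle $\mathcal Y'$ with $|\partial Y'|\le b$ and*
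$$s(\mathcal Y')\ge s(\mathcal Y)-\frac{160\,b}{t\,w_0}\log K.$$

*Proof.* We first show that, losing at most $8\log K$ in $s$, we can pass to one of the following:

- **(i)** a $(t,w)$-bundle with boundary size at most $|\partial Y|-tw/4$;
- **(ii)** a $(t,3w/4)$-bundle with boundary size at most $|\partial Y|+3tw/4$.

Let $D=\lfloor\min_i\|Y_i\|/K^8\rfloor$. It suffices to find such a bundle whose strips have weight at least $D$. If $D=0$, empty strips give (ii). Otherwise, Lemma 4.1 gives $2K^2$ pieces in each $Y_i$, all of weight greater than $K^4D$. Let $H$ consist of the nodes of $\partial Y$ adjacent to more than $K$ pieces, and put $\mu=|\partial Y\setminus H|$.

After a run from $Y$ of weight at most $K^4D$, every piece still contains a white node. Pieces are connected, so a piece that also contains a black node meets the boundary of the white set. By (R1), there are at most $K$ such pieces. Thus every node of $H$ is adjacent to a completely white piece, and Lemma 4.2 applies with $X=Y$. If $\mu<9tw/4$, it gives (ii).

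Suppose instead that $\mu\ge9tw/4$. At most $K^2$ pieces are adjacent to $\partial Y\setminus H$, so we can choose in each $Y_i$ a piece that is not. The chosen pieces form a bundle with boundary size at most
$$|H|+2tw=|\partial Y|-\mu+2tw\le|\partial Y|-tw/4.$$
This gives (i).

Neither step increases $|\partial Y|+3tw$, so we can repeat them until $w\le w_0$. For each value of $w$, there are at most $4b/(tw)$ steps of type (i), followed by one of type (ii). That makes at most $5b/(tw)$ steps. The values of $w$ exceed $w_0$ and decrease with ratio $3/4$, so there are at most $20b/(tw_0)$ steps in total. ∎

### C. Protecting Narrow Strips

In a path, an interval is adjacent to just two other nodes. The next lemma finds a parity version of this structure in every narrow strip.

**Lemma 4.4.** *Let $Y$ be a $w$-strip and $N$ a positive integer with $\|Y\|>4^wN$. There are distinct nodes $p_0,\dots,p_N\in Y\cap U$ and disjoint nonempty sets $F_1,\dots,F_N\subseteq Y$ with the following property. The nodes of $Y$ that have an odd number of neighbors in $F_j$ are exactly $p_{j-1}$ and $p_j$.*

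*Proof.* Let $Q$ consist of $Y$ together with the sources and terminals of its run, so $|Q|\le|Y|+2w$. For $F\subseteq Y$, let $\Theta(F)$ be the set of nodes of $Q$ with an odd number of neighbors in $F$.

Suppose $F\neq\emptyset$. Let $f\in F$ be forced first, by the node $u$. Let $g\in F$ force last, with target $v$. By (R2), $f$ is the only neighbor of $u$ in $F$, and $g$ is the only neighbor of $v$ in $F$. So $u,v\in\Theta(F)$. The linear map $\Theta$ is thus injective, and its image has at most $4^w$ cosets in $\mathbb F_2^Q$.

Choose $p_0,\dots,p_N\in Y\cap U$ whose singletons lie in one coset, listed in the order in which they are forced. For each $j$, there is a nonempty $F_j$ with $\Theta(F_j)=\{p_{j-1},p_j\}$. The nodes $u,v$ associated with $F_j$ belong to this pair. Every $y\in F_j$ satisfies
$$\operatorname{in}(u)<\operatorname{in}(f)\le\operatorname{in}(y)<\operatorname{out}(g)=\operatorname{in}(v).$$
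Hence $u=p_{j-1}$ and $v=p_j$, and the sets $F_j$ are disjoint. ∎

**Lemma 4.5.** *Suppose that $S$ is a $(4t,U)$-LFS, and let $h\ge2$ be an integer with $2t(h+1)^t\le2^{h/4}$. If some $(t,w)$-bundle has $|\partial Y|\le K$ and all $\|Y_i\|>4^w2^h$, then*
$$t\,h\lfloor h/2\rfloor\le16K\log(K+1).$$

*Proof.* Apply Lemma 4.4 to each $Y_i$ with $N=2^h$, obtaining sets $F^i_j$. For an interval $I\subseteq[2^h]$, put $F^i_I=\bigcup_{j\in I}F^i_j$. At most two nodes of $Y_i$ have an odd number of neighbors in $F^i_I$, and they are untrusted.

The *dyadic intervals of depth $d$* are the $2^d$ equal consecutive parts of $[2^h]$. A *state* is a tuple $\mathbf I=(I_1,\dots,I_t)$ of dyadic or empty intervals, not all empty. Put $F(\mathbf I)=\bigcup_iF^i_{I_i}$. Let $R_i(\mathbf I)$ consist of the nodes of $\partial Y$ that have exactly one neighbor in $F(\mathbf I)$, with that neighbor in $Y_i$. Call $i$ *exposed* if $I_i\neq\emptyset$ and every replacement of $I_i$ by another dyadic interval of the same depth changes $R_i$.

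*Step 1: every state has an exposed index.* Otherwise, for each nonempty $I_i$, choose a different dyadic interval $J_i$ of the same depth that leaves $R_i$ unchanged. Let $F$ be the union of $F(\mathbf I)$ and all the sets $F^i_{J_i}$.

Take $z\in\partial_1F$, and let its neighbor in $F$ lie in $Y_i$. If $z\in\partial Y$, then replacing $I_i$ by $J_i$ changes whether $z$ belongs to $R_i$, which is impossible. So $z\in Y$, and hence $z\in Y_i$. It has an odd number of neighbors in $F^i_{I_i}$ or in $F^i_{J_i}$. Thus $\partial_1F$ consists of at most $4t$ untrusted nodes, contrary to Lemma 2.2.

*Step 2: exposed indices usually have large $R_i$.* Choose $x_1,\dots,x_t\in[2^h]$ independently and uniformly. For $d\in\{\lceil h/2\rceil,\dots,h\}^t$, define $\mathbf I(d)$ as follows. If $d_i<h$, then $I_i$ is the dyadic interval of depth $d_i$ that contains $x_i$. If $d_i=h$, then $I_i=\emptyset$. Put $a=h/(4\log(K+1))$.

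Fix $d$, $i$, and all $x_j$ with $j\ne i$. The choices of $I_i$ for which $i$ is exposed give distinct sets $R_i$. At most $(K+1)^a=2^{h/4}$ subsets of $\partial Y$ have size at most $a$. So the probability that $i$ is exposed and $|R_i|\le a$ is at most $2^{h/4}/2^{h/2}$.

There are at most $t(h+1)^t$ pairs $(d,i)$. Hence, with probability at least $1/2$, every exposed index of every state $\mathbf I(d)$ has $|R_i|>a$.

*Step 3: each boundary node is used up only once.* Start with all $d_i=\lceil h/2\rceil$. Repeatedly take the least exposed index $i$ and increase $d_i$ by one, until all $d_i=h$. This takes $t\lfloor h/2\rfloor$ steps. Let $\Sigma$ be the sum, over these steps, of $|R_i|$ for the chosen index.

Given the states seen so far, $x_i$ is uniform in $I_i$. So each node of $R_i$ loses its last neighbor in $F(\mathbf I)$ at this step with probability at least $1/2$. The sets $F(\mathbf I)$ decrease, so this happens at most once to each node of $\partial Y$. Thus $\mathbb E\Sigma\le2K$. Step 2 gives $\mathbb E\Sigma\ge t\lfloor h/2\rfloor a/2$, and the lemma follows. ∎

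### D. Proofs of the Lower Bounds

*Proof of (2).* Take $t=\lceil\ell/100\rceil$, so that $4t\le\ell$. By (1), $k\ge\log m$, and our assumptions on $K$ hold. We may assume $K\le\log^3m$, since otherwise (2) is immediate. Then $\log K\le3\log\log m$, and it suffices to prove
$$K\log K=\Omega(t\log^2m).\tag{5}$$

We may therefore also assume $K\log K<t\log^2m/16000$. Apply Lemma 4.3 to the bundle in (4), with $b=K$ and $w_0=(\log m)/10$. For large $m$, we get a $(t,w_0)$-bundle with boundary size at most $K$ and
$$s\ge\log m-5\log K-0.1\log m\ge0.8\log m.$$

Put $h=\lfloor(\log m)/2\rfloor$. Each strip has weight greater than $m^{0.7}\ge4^{w_0}2^h$. The upper bound on $\ell$ gives
$$\log(2t)+t\log(h+1)\le0.01\log m+O(\log\log m)\le h/4.$$
Lemma 4.5 now yields (5). This completes the proof of Theorem 3.2. ∎

*Proof of Theorem 3.3.* Take $t=1$, so that bundles are single strips. By (1), $k\ge2$. Consider a $w$-strip $Y$ with $0<w\le k$ and $|\partial Y|\le K$, and put $T=K\Delta+1$.

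If $\|Y\|\ge TK$, apply Lemma 4.1. At most $K\Delta$ pieces are adjacent to $\partial Y$, so some piece $P$ is not. If $\|Y\|<TK$, take $P=\emptyset$. In both cases $|\partial P|\le2w$, and passing from $Y$ to $P$ loses at most $\log(TK)\le\log\Delta+3\log K$ in $s$.

Now apply Lemma 4.3 to $P$, with $b=5w$ and $w_0=w/\lambda$. It gives a $(w/\lambda)$-strip with boundary size at most $K$, at a further loss of at most $800\lambda\log K$.

Start from (4) and repeat this procedure $1+\lfloor\log k/\log\lambda\rfloor$ times. The final strip has fewer than one chain, so it is empty and has $s=0$. Therefore,
$$\log m\le5\log K+\Big(1+\frac{\log k}{\log\lambda}\Big)\big(\log\Delta+803\lambda\log K\big).$$
Since $\log K\le4\log k$, this proves (3). The two consequences follow by taking $\lambda=2$ and $\lambda=\sqrt{\log m}$, respectively. ∎

## V. Construction of Resilient Networks

In this section, $\ell\ge2$ and $t=\lfloor\ell/2\rfloor$. We reduce the design problem to a problem about intervals.

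**Definition 3.** A set $A$ *isolates* a set $Z$ if $|A\cap Z|=1$. A family $\mathcal A$ of subsets of $[n]$, with repetitions allowed, is *$\ell$-isolating* if every nonempty union of at most $t$ intervals in $[n]$ is isolated by at least $\ell-1$ members.

**Lemma 5.1.** *If $\mathcal A$ is $\ell$-isolating, then some connected $n$-node network has an $\ell$-LFS of size at most $2|\mathcal A|+2$.*

*Proof.* Put $N=n-2|\mathcal A|-2$. If $N\le0$, make every node a leader. Otherwise, take a path $y_0,y_1,\dots,y_{N+1}$ and make its two ends leaders. For each $A\in\mathcal A$, add two leaders $a_A$ and $b_A$. For every $i\in A\cap[N+1]$, join $a_A$ to $y_{i-1}$ and $b_A$ to $y_i$. Also join all the added leaders to $y_0$.

Let $F$ be a nonempty set of followers, and put
$$Z=\{i\in[N+1]:y_{i-1}\in F\text{ or }y_i\in F\}.$$
Each maximal interval $[i,j]$ of $Z$ contributes the two nodes $y_{i-1}$ and $y_j$ to $\partial_1F$. Different intervals contribute different nodes. If there are more than $t$ intervals, then $|\partial_1F|\ge2t+2>\ell$.

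Otherwise, at least $\ell-1$ members $A$ isolate $Z$. For each of them, both $a_A$ and $b_A$ have at most one neighbor in $F$, and at least one of the two has a neighbor there. Together with the two path nodes, this gives $|\partial_1F|\ge\ell+1$. Lemma 2.2 completes the proof. ∎

Let $\nu(i)$ be the exponent of the largest power of two dividing $i$, and put $h=\lfloor\log n\rfloor+1$. On $[n]$, the function $\nu$ takes $h$ values, and its level sets are called *$\nu$-classes*. We use two elementary facts.

- **(I1)** Between two integers with the same value of $\nu$ lies an integer with a larger value. Hence $\nu$ has a unique maximum on every interval.
- **(I2)** Suppose $2^{r-1}<|Z|\le2^r$. A random set that contains each element independently with probability $2^{-r}$ isolates $Z$ with probability $|Z|2^{-r}(1-2^{-r})^{|Z|-1}\ge1/(2e)>1/6$. We say that such a set has *density* $2^{-r}$.

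**Lemma 5.2.** *For $\ell\in\{2,3\}$, there is an $\ell$-isolating family of size $(\ell-1)h$. For $2\le\ell\le n$, there is one of size $O(\ell\log^2n)$.*

*Proof.* If $t=1$, take $\ell-1$ copies of each $\nu$-class and use (I1).

In general, for each $0\le r\le\lceil\log t\rceil$, choose
$$R_r=48(2^r+1)\lceil\ln n\rceil+12\ell$$
independent random subsets of $[n]$ of density $2^{-r}$. Consider a set whose size lies in $(2^{r-1},2^r]$. By (I2) and the Chernoff bound, it is isolated fewer than $R_r/12$ times with probability at most $e^{-R_r/48}$. There are at most $n^{2^r}$ such sets. So, for each $r$, some choice isolates all of them at least $\ell$ times.

We have chosen $O(\ell\log n)$ sets in total. Intersect each of them with each $\nu$-class. By (I1), a union of at most $t$ intervals has at most $t$ points in the highest class that it meets. The resulting family is therefore $\ell$-isolating. ∎

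To gain the factor $\log\log n$, we let each set serve several $\nu$-classes, with a random shift that depends on the position.

**Lemma 5.3.** *For sufficiently large $n$ and $2\le t\le h^{1/4}$, there is an $\ell$-isolating family of size $O(\ell\log^2\ell\cdot h^2/\log h)$.*

*Proof.* Put $D=\lceil\sqrt h\,\rceil$. The *band* of $i\in[n]$ is $a=\lfloor\nu(i)/D\rfloor$. Write
$$i=2^{aD}(\alpha+2^D\beta),\qquad0<\alpha<2^D,\quad0\le\beta<2^h.$$

A *trial* makes the following independent random choices:

- a uniformly random function $g:\{0,\dots,2^h-1\}\to[D]$;
- a list $\mathcal B$ of subsets of $[2^D-1]$, containing $\lceil6\ln(4t)\rceil$ sets of density $2^{-r}$ for each $0\le r\le\lceil\log t\rceil$.

For every band $a$, every $e\in[2D]$ and every $B\in\mathcal B$, the trial contributes the set
$$\{i\text{ in band }a:\ \nu(\alpha)+g(\beta)=e,\ \alpha\in B\}.\tag{6}$$
This gives $O(h\log^2\ell)$ sets per trial. We take $R=\lceil100\,th/\log h\rceil$ independent trials, so the family has the stated size.

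Let $Z$ be a nonempty union of at most $t$ intervals, and let $a$ be the highest band that it meets. Then $Z$ contains no multiple of $2^{(a+1)D}$, so $\lfloor i/2^{(a+1)D}\rfloor$ is constant on each of its intervals. Hence the points of $Z$ in band $a$ take at most $t$ values $\beta_1,\dots,\beta_b$ of $\beta$.

Among these points with $\beta=\beta_j$, let $\nu_j$ be the maximum of $\nu(\alpha)$, and let $T_j$ be the set of values $\alpha$ attaining it. By (I1), $\sum_j|T_j|\le t$. Consider two events for a trial:

- **(E1)** Every $T_j$ is isolated by some member of $\mathcal B$.
- **(E2)** The maximum of $\nu_j+g(\beta_j)$ is attained by exactly one $j$.

If both hold, take $e$ to be this maximum, and take $B$ to isolate the corresponding $T_j$. The set (6) then isolates $Z$.

By (I2), event (E1) fails with probability at most $t(5/6)^{6\ln(4t)}\le1/4$. By Hoeffding's inequality, it fails in at least $R/2$ trials with probability at most $e^{-R/8}$. There are at most $2^{(D+2)t}$ possible sequences $(T_j)$, and $2^{(D+2)t}e^{-R/8}=o(1)$.

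Given the other values of $g$, at most one value of $g(\beta_j)$ ties the maximum over the other indices. So (E2) fails with probability at most $t/D\le h^{-1/4}$. For large $n$, it fails in at least $R/4$ trials with probability at most
$$2^Rh^{-R/16}\le h^{-R/32}\le2^{-3th}.$$
There are at most $2^{2th}$ possible sequences $(\beta_j,\nu_j)$.

By the union bound, there is a choice of trials such that, for every $Z$, both events hold in at least $R/4\ge\ell$ trials. ∎

*Proof of Theorem 3.1.* The lower bounds follow from Theorem 3.2 with $U=V$. For part 3, we use $\binom nt\ge(n/t)^t$ and $\ell/3\le t\le\ell$.

The upper bounds in parts 1 and 3 follow from Lemmas 5.1 and 5.2. For part 2, use Lemmas 5.1 and 5.3 when $t\le h^{1/4}$. When $t>h^{1/4}$, we have $\log^2\ell=\Omega(\log\log n)$, and the upper bound in part 3 is already sufficient. ∎

## VI. Conclusion

We determined the order of the least number of leaders that keeps an $n$-node undirected network SSC under any fixed number of failures. It is constant for at most one failure, $\log n$ for two or three failures, and $\log^2n/\log\log n$ for four or more. When some nodes are trusted, the same orders hold in terms of the number of untrusted nodes. Against two or more failures, a polylogarithmic number of leaders requires a node of polynomial degree.

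Two gaps remain. The dependence on $\ell$ in part 2 of Theorem 3.1 is determined only up to a factor $O(\log^2\ell)$. For bounded-degree networks and two failures, the optimum lies between our bound $2^{\Omega(\sqrt{\log n})}$ and the $O(\sqrt n)$ leaders that suffice for triangular grids [4]. It would be interesting to decide whether that optimum is polynomial in $n$.
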